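# How Many Domains Does a Linear Classifier Need? Domain Shattering Dimension versus Metric Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork, Hu and Shao showed that the number of training domains needed for domain generalization is governed by the domain shattering dimension. At error margin $\alpha$, this is $\Theta(d\log(1/\alpha))$ for the worst class of VC dimension $d$, which is also the worst-case metric entropy. We ask whether the two quantities agree for a *given* class, and show that they need not. Linear classifiers in $\mathbb R^d$, with Gaussian inputs and arbitrary labels in each domain, have entropy $\Theta(d\log(1/\alpha))$. Yet for $\alpha\le 1/(1000d^2)$, the number of domains they need is $\Theta(d\log\log_d(1/\alpha)+\log(1/\alpha))$. For an arbitrary class with unrestricted domains, we prove that the dimension lies between the square root of the entropy and the entropy, up to constants. We also construct classes that attain the square root.

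## 1 Introduction

A team building a diagnostic rule can usually obtain more records from a hospital it already works with. Recruiting another hospital is much harder. If the team wants to tighten its accuracy guarantee at hospitals it has never seen, it should first know how many more it must recruit.

Dwork, Hu and Shao [DHS25] give a model for this question. Domains, meaning distributions over labeled examples, are drawn independently. Some hypothesis in a class $\mathcal H$ has error at most $\tau-\alpha$ on all of them, and the learner must achieve error at most $\tau$ on most new ones. For VC dimension $d$, they bound the relevant complexity measure, the domain shattering dimension, by $O(d\log(1/\alpha))$. They show that products of thresholds attain this bound.

The expression $d\log(1/\alpha)$ is a metric entropy: the number of bits needed to specify a hypothesis to accuracy $\alpha$. In their hard example, separate domains test separate bits. When labels are unrestricted, any two hypotheses at distance $\alpha$ have errors differing by $\alpha$ on some domain, so one might expect every class to behave this way.

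> **For a given hypothesis class, is the number of training domains it needs proportional to its metric entropy?**

### 1.1 Our Contributions

We first answer the question for linear classifiers. Suppose the input direction has bounded density on the sphere in every domain, and the labels are arbitrary. For $\alpha\le1/(1000d^2)$, we show that the domain shattering dimension is
$$\Theta\big(d\log\log_d(1/\alpha)+\log(1/\alpha)\big).$$
At constant failure probabilities, this is also the optimal number of domains among all learners, proper or not (Theorems 4.1 and 4.4). Thus $O(d)$ domains suffice for every inverse-polynomial margin. As $\alpha\to0$, each further bit of accuracy costs on average a constant number of domains, independent of $d$.

We then allow all domains and determine how large the gap can be. A class with VC dimension $d$ and metric entropy $E$ has domain shattering dimension between $\Omega(d+E/d)$ and $O(E)$ (Theorem 5.1). In particular, the dimension is $\Omega(\sqrt E)$.

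This lower bound is optimal. We construct a class with entropy $\Theta(d\log(1/\alpha))$ and dimension $\Theta(d+\log(1/\alpha))$, simultaneously for all small margins $\alpha\ge2^{-2^d}$ (Theorem 5.2). The construction also gives classes of $N$ hypotheses whose dimension is $O(\sqrt{\log N})$ even at margin zero.

### 1.2 Related Work

The closest work is [DHS25]. Its Example 6.2 considers bounded density ratios but requires a common labeling function. With arbitrary labels, the best earlier bound we know for small $\alpha$ is $O(d\log(1/\alpha))$. Dwork, Ghasemi and Hu [DGH26] reduce the number of labeled examples, while the number of domains remains governed by the domain shattering dimension. Recent results on partial concepts and scale-sensitive uniform convergence [BCT25, AMMSW26, AHMW26] sharpen what follows from a given dimension. We determine the dimension itself.

Metric entropy characterizes fixed-distribution learning [BI91] and distribution-specific outcome indistinguishability [HPR22]. For real-valued classes, it agrees with fat-shattering dimension up to a logarithm and a change of scale [MV03]. The logarithm disappears under a regularity condition [RV06], which the logarithmically growing dimensions here do not satisfy. Belkin [Bel18] uses approximation theory to bound the fat-shattering dimension of balls in smooth kernel spaces. Section 4 concerns the dual dimension for a nonsmooth kernel.

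Our proofs use several known ideas. Lemma 4.2 is the perceptron-style approximation argument found in [Zha02, TTV09]. Lemma 4.3 uses a Whitney decomposition, in the spirit of adaptive piecewise polynomial approximation [BS67] and multipole expansions [GR87]. Bounding dimensions by counting polynomial sign patterns follows [GJ95]. Section 5.1 uses the maximum-volume argument behind barycentric spanners [AK04]. Random restrictions of a single halfspace are studied in [CSS16]. Section 5.2 needs a bound that decays exponentially in the number of halfspaces.

## 2 Preliminaries

Labels lie in $\{\pm1\}$, logarithms are base 2, and $c,C$ are positive absolute constants that may change between occurrences. We make the usual measurability assumptions.

**Definition 2.1 (Metric entropy).** Let $\mathrm{Ent}_\mu(\mathcal H,\varepsilon)$ be the logarithm of the largest number of hypotheses that pairwise disagree with $\mu$-probability greater than $\varepsilon$. Set $\mathrm{Ent}(\mathcal H,\varepsilon)=\sup_\mu\mathrm{Ent}_\mu(\mathcal H,\varepsilon)$.

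We use the following classical results.

* **Sauer–Shelah–Pajor [Paj85].** A set $F\subseteq\{\pm1\}^m$ shatters at least $|F|$ sets of coordinates. If its VC dimension is at most $v$, then $|F|\le\sum_{i\le v}\binom mi$.
* **Dudley–Haussler [Dud78, Hau95].** A class of VC dimension $v$ has entropy $O(v\log(1/\varepsilon))$ for $0<\varepsilon\le1/2$. By chaining, if $F\subseteq\{\pm1\}^m$ has VC dimension $v$, $a$ is a unit vector, and $\xi$ is a uniform sign vector, then $\mathbb E\max_{f\in F}\sum_j a_j\xi_jf_j\le C\sqrt v$.
* **Warren [War68].** Any $k\ge d$ polynomials on $\mathbb R^d$ of degree at most $D$, where $D\ge1$, realize at most $(4eDk/d)^d$ strict sign patterns.
* **Talagrand [Tal95].** If $\psi$ is convex and 1-Lipschitz and $x$ is a uniform sign vector, then $\Pr[|\psi(x)-\operatorname{med}\psi|\ge u]\le4e^{-u^2/16}$.

## 3 Problem Setup

We follow [DHS25]. Throughout, $\tau\in[1/4,2/5]$ and $\gamma,\delta\in(0,1/8]$. Write $\mathrm{err}_{\mathcal D}(h)=\Pr_{\mathcal D}[h(x)\ne y]$.

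A learner receives finitely many examples from each of $n$ independent domains, drawn from a distribution $\mathcal P$ on a family $\mathcal G$. It is promised that some $h^\star\in\mathcal H$ has error at most $\tau-\alpha$ on $\mathcal P$-almost every domain. With probability at least $1-\delta$, it must output a classifier $h$ satisfying $\Pr_{\mathcal D\sim\mathcal P}[\mathrm{err}_{\mathcal D}(h)>\tau]\le\gamma$. The least sufficient $n$ is the *domain sample complexity*.

**Definition 3.1 (Domain shattering dimension [DHS25]).** $\mathrm{Gdim}(\mathcal H,\mathcal G,\tau,\alpha)$ is the largest number of domains in $\mathcal G$ such that, for each subset of them, some $h\in\mathcal H$ has error below $\tau-\alpha$ on that subset and above $\tau$ on the rest.

Two standard arguments turn our results into sample complexity bounds. The first combines the min-max ERM of [DHS25] with the $\varepsilon$-net theorem for partial concepts [BCT25]. We include a proof of the form we need.

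**Lemma 3.1.** *Suppose $\mathcal H$ has finite VC dimension, $\alpha>0$, and $\mathrm{Gdim}(\mathcal H,\mathcal G,\tau,\alpha/2)\le G$ with $G\ge1$. Then min-max ERM succeeds with $O((G\log(1/\gamma)+\log(1/\delta))/\gamma)$ domains.*

*Proof.* With enough examples, with probability $1-\delta/2$ all empirical errors deviate by less than $\alpha/4$. A hypothesis minimizing the largest empirical error then has error below $\tau-\alpha/2$ on every training domain. Call such an error *low*, and an error above $\tau$ *high*.

Let $\mathcal B$ be the event that some hypothesis is low on all $n$ training domains but high with $\mathcal P$-probability greater than $\gamma$. Take $n\ge 2G/\gamma$ and draw $r=\lfloor\gamma n/2\rfloor$ more domains. By Sauer's lemma, at most $(2en/G)^G$ patterns in $\{\text{low},\text{high}\}^{n+r}$ are realized. Exchangeability gives
$$\gamma^r\Pr[\mathcal B]\le\Pr[\text{low}^n\,\text{high}^r\text{ is realized}]\le(2en/G)^G\Big/\binom{n+r}{r}.$$
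Since $\gamma^r\binom{n+r}r\ge2^r$, the stated sample size makes $\Pr[\mathcal B]\le\delta/2$. ∎

The second argument is adapted from [DHS25, Theorem 4.4]. We say that $(\mathcal H,\mathcal G)$ has *$k$ opposing pairs* if there are domains $\mathcal D_0,\mathcal D_1^\pm,\dots,\mathcal D_k^\pm\in\mathcal G$ such that:

1. Every classifier $h$, in $\mathcal H$ or not, has $\mathrm{err}_{\mathcal D_i^+}(h)+\mathrm{err}_{\mathcal D_i^-}(h)>2\tau$ for every $i$.
2. For every $b\in\{\pm1\}^k$, some $h_b\in\mathcal H$ has error below $\tau-\alpha$ on $\mathcal D_0$ and on every $\mathcal D_i^{b_i}$.

**Lemma 3.2.** *If there are $k\ge1$ opposing pairs, then $\mathrm{Gdim}(\mathcal H,\mathcal G,\tau,\alpha)\ge k$, and every learner needs $\Omega((k+\log(1/\delta))/\gamma)$ domains.*

*Proof.* The hypotheses $h_b$ shatter $\mathcal D_1^+,\dots,\mathcal D_k^+$. For the second claim, choose $b$ uniformly. Put mass $4\gamma/k$ on each $\mathcal D_i^{b_i}$ and the remaining mass on $\mathcal D_0$.

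The output fails on at least one member of each pair, and the signs of unseen pairs remain independent and uniform. If more than $k/2$ pairs are unseen, the learner therefore fails with conditional probability at least $1/2$. That event must have probability at most $2\delta$. Its probability is at least $1-8\gamma n/k$ by Markov's inequality, and also at least $(1-4\gamma)^n$. The bound follows. ∎

## 4 Characterizing the Domain Sample Complexity of Linear Classifiers

Let $d\ge3$, let $\mathbb S$ be the unit sphere in $\mathbb R^d$, and let $\mu$ be uniform on $\mathbb S$. The class $\mathcal L_d$ consists of $h_w(x)=\operatorname{sign}\langle w,x\rangle$ for $w\in\mathbb S$. Let $\mathcal G_\sigma$ contain every domain whose input marginal has density at most $\sigma$ with respect to $\mu$. Only the direction of an input matters, so standard Gaussian inputs correspond to $\sigma=1$. Define
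$$\Psi(d,s)=d\log(2+\log_d s)+\log s.$$

For a domain in $\mathcal G_\sigma$, let $\phi(x)$ be its input density times $\mathbb E[y\mid x]$. In $L_2(\mu)$ we have $\|\phi\|^2\le\sigma$ and
$$\mathrm{err}_{\mathcal D}(h)=\tfrac12-\tfrac12\langle\phi,h\rangle,\qquad\langle h_v,h_w\rangle=\tfrac2\pi\arcsin\langle v,w\rangle.\tag{1}$$
The second identity holds because the disagreement probability is the angle divided by $\pi$. For the same reason, $\mathrm{Ent}_\mu(\mathcal L_d,\alpha)=\Theta(d\log(1/\alpha))$ for small $\alpha$.

### 4.1 Upper Bound

**Theorem 4.1.** *For all $\sigma\ge1$ and $\alpha\in(0,1/4]$,*
$$\mathrm{Gdim}(\mathcal L_d,\mathcal G_\sigma,\tau,\alpha)=O(\Psi(d,\sigma/\alpha)).$$
*Consequently, min-max ERM succeeds with $O\big((\Psi(d,\sigma/\alpha)\log(1/\gamma)+\log(1/\delta))/\gamma\big)$ domains.*

We will approximate the error on a domain, as a function of $w$, by a function with only $O(\sigma/\alpha^2)$ singular points. This number does not depend on $d$. Away from those points the function is close to a polynomial of low degree, and such polynomials realize few sign patterns. We need two helper lemmas.

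**Lemma 4.2.** *Let $U=-U$ be a set of unit vectors in a Hilbert space. For every vector $z$ and $\varepsilon>0$, there are $u_1,\dots,u_J\in U$, with $J\le\|z\|^2/\varepsilon^2$, such that $|\langle z-\varepsilon\sum_ju_j,u\rangle|\le\varepsilon$ for all $u\in U$.*

*Proof.* While the residual has inner product greater than $\varepsilon$ with some $u\in U$, subtract $\varepsilon u$. Each step lowers its squared norm by more than $\varepsilon^2$. ∎

**Lemma 4.3.** *Let $V=-V\subseteq\mathbb S$ have $N\ge2$ points, and let $\beta,\eta\in(0,1/4]$. The sphere can be covered by $C^dN^{C/\eta^2}\log(1/\beta)$ cells with the following property. On each cell, for each $v\in V$, the function $w\mapsto\arcsin\langle v,w\rangle$ is within $2\beta$ of a polynomial of degree at most*
$$D=\lceil\log(1/\beta)/\log(1/\eta)\rceil.$$

*Proof.* Put $\Delta(w)=\max\{\beta,\operatorname{dist}(w,V)\}$. For each $v\in V$ and each radius $r=2^i\beta\le2$ with $i\ge0$, take a maximal $r/10$-separated subset of
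$$\{w\in\mathbb S:\|w-v\|\le2r,\ \Delta(w)\ge r\}.$$
It has at most $41^d$ points, by volume. Every $w$ lies in one of the displayed sets: take $v$ nearest to $w$, and $r\le\Delta(w)<2r$. So $\mathbb S$ is covered by $O(41^dN\log(1/\beta))$ balls $B(w_0,r/10)$ with $w_0\in\mathbb S$ and $\beta\le r\le\Delta(w_0)$.

We subdivide each ball. For $w\in\mathbb S\cap B(w_0,r/10)$, apply Lemma 4.2 with accuracy $\eta$ to
$$z=\frac{10(w-w_0)}r,\qquad U=\Big\{\pm\frac{v-w_0}{\|v-w_0\|}:v\in V\setminus\{w_0\}\Big\}.$$
Put two points in the same cell if they yield the same sequence and the same value of $\lfloor\|z\|^2/\eta\rfloor$. There are at most $(2N+1)^{1/\eta^2}(1+1/\eta)$ cells per ball, which gives the claimed count.

Fix a cell, a point $w'$ in it, and $v\in V$. Since arcsine is odd, we may assume $\langle v,w_0\rangle\ge0$. Write $R=\|v-w_0\|$, so $R\le\|v+w_0\|$.

If $R<\beta$, then $r=\beta$ and $\|v-w\|\le1.1\beta$ throughout the cell. Hence $\arcsin\langle v,w\rangle$ is within $2\beta$ of the constant $\pi/2$.

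If $R\ge\beta$, then $R\ge\Delta(w_0)\ge r$. On the sphere,
$$\langle v,w\rangle=\langle v,w_0\rangle+\langle v-w_0,w-w_0\rangle-\tfrac12\|w-w_0\|^2.$$
For $w$ in the cell, set $s=\langle v,w\rangle$ and $s'=\langle v,w'\rangle$. The construction gives
$$|s-s'|\le\frac{\eta Rr}5+\frac{\eta r^2}{200}\le0.21\eta R^2,\qquad1-|s'|=\tfrac12\min_\pm\|v\pm w'\|^2\ge0.4R^2.$$
Thus $|s-s'|\le\eta(1-|s'|)$. Arcsine is holomorphic and bounded by $\pi/2$ on the unit disc. By Cauchy's estimates, its degree-$D$ Taylor polynomial at $s'$ has error at most $\frac\pi2\sum_{j>D}\eta^j\le\eta^D\le\beta$ at $s$. ∎

*Proof of Theorem 4.1.* Suppose $k\ge d$ domains are shattered. Apply Lemma 4.2 in $L_2(\mu)$ to each of their functions $\phi$, with $U=\mathcal L_d$ and $\varepsilon=\alpha/2$. By (1), each error function is uniformly within $\alpha/4$ of a function
$$w\mapsto\frac12-\frac\alpha{2\pi}\sum_{j=1}^J\arcsin\langle v_j,w\rangle,\qquad J\le4\sigma/\alpha^2.$$
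Choose a symmetric set $V$ containing these points for all $k$ domains, with $2\le N\le10k\sigma/\alpha^2$. Apply Lemma 4.3 with $\beta=\alpha^2/(8\sigma)$. On each cell, the error on domain $i$ is within $\alpha/2$ of a polynomial $P_i$ of degree at most $D$.

Each of the $2^k$ shattering patterns is therefore a strict sign pattern of $(P_i-\tau+\alpha/2)_{i\le k}$ on some cell. Warren's theorem yields
$$2^k\le C^dN^{C/\eta^2}\log(1/\beta)\,(4eDk/d)^d.$$
With $\Lambda=\log(\sigma/\alpha)$, this implies
$$k\le C\big(d\log(2Dk/d)+\eta^{-2}(\Lambda+\log k)\big).\tag{2}$$

If $d<256$ or $\Lambda\ge\sqrt d$, take $\eta=1/4$. Then $D=O(\Lambda)$, and (2) gives $k=O(d\log(2+\Lambda)+\Lambda)$. In this case $\log(2+\Lambda)=O(\log(2+\Lambda/\log d))$, as required.

Otherwise take $\eta=d^{-1/4}$. Then $D=O(1+\Lambda/\log d)$ and
$$\eta^{-2}(\Lambda+\log k)\le d+\sqrt d\log k=O(d\log(2k/d)).$$
Now (2) gives $k=O(d\log(2D))$, as required. Lemma 3.1 gives the sample bound. ∎

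**Remark 4.1 (Varying covariances).** A centered Gaussian whose covariance has condition number at most $\kappa$ has angular density at most $\kappa^{d/2}$. If each domain has its own such covariance and its own labels, the dimension is $O(d\log(d\kappa)+\log(1/\alpha))$.

**Remark 4.2 (Some restriction on the inputs is needed).** On disjoint coordinate planes, $\mathcal L_d$ contains a product of $\lfloor d/2\rfloor$ threshold classes. With unrestricted domains and $\tau=0.3$, its dimension is therefore $\Theta(d\log(1/\alpha))$, by the results and construction of [DHS25, Section 5].

### 4.2 Lower Bound

**Theorem 4.4.** *If $0<\alpha\le1/(1000d^2)$, then $(\mathcal L_d,\mathcal G_1)$ has $\Omega(\Psi(d,1/\alpha))$ opposing pairs. Hence its domain shattering dimension is $\Theta(\Psi(d,1/\alpha))$, and every learner needs $\Omega((\Psi(d,1/\alpha)+\log(1/\delta))/\gamma)$ domains.*

Put $a=1/(3\sqrt d)$ and fix an integer $1\le q\le(d-1)/2$. For a positive integer $\nu$ and a uniform angle $\omega$, define
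$$\lambda_\nu=\tfrac2\pi\,\mathbb E_\omega\big[\cos(\nu\omega)\arcsin(1-a^2+a^2q^{-1/2}\cos\omega)\big].$$
The two terms of $\Psi$ come from the two estimates in the following claim.

**Claim 4.5.** *For odd $\nu$, we have $\lambda_\nu\ge(10d)^{-2\nu}$. If $q=1$, we also have $\lambda_\nu\ge a/(\pi\nu)^2$.*

*Proof.* The Taylor coefficients of arcsine at zero are nonnegative and summable, and the coefficient of odd degree $\nu$ is at least $\nu^{-2}$. Also, $\mathbb E[\cos(\nu\omega)\cos^j\omega]\ge0$ for all $j$, with value $2^{-\nu}$ at $j=\nu$. Expanding in powers of $\cos\omega$ and retaining one term gives
$$\lambda_\nu\ge\frac2{\pi\nu^2}\Big(\frac{a^2}{2\sqrt q}\Big)^\nu\ge(10d)^{-2\nu}.$$

For $q=1$ and $\omega\in[0,2\pi]$, the arcsine equals $\pi/2-\psi(\omega)$, where $\psi(\omega)=2\arcsin(a\sin(\omega/2))$. We have
$$-\psi''(\omega)=\frac{a(1-a^2)\sin(\omega/2)}{2(1-a^2\sin^2(\omega/2))^{3/2}}\ge\frac a4\sin(\omega/2).$$
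Integrating by parts twice gives
$$\lambda_\nu=\frac1{\pi^2\nu^2}\int_0^{2\pi}-\psi''(\omega)(1-\cos\nu\omega)\,d\omega\ge\frac a{4\pi^2\nu^2}\Big(4+\frac4{4\nu^2-1}\Big).\qquad∎$$

*Proof of Theorem 4.4.* Each function $\phi:\mathbb S\to[-1,1]$ specifies a domain in $\mathcal G_1$ through $\mathbb E[y\mid x]=\phi(x)$. Let $A=\{x:|x_d|>a\}$ and $g=\operatorname{sign}(x_d)\mathbf 1_A$. The density of $x_d$ is at most $\sqrt{d/(2\pi)}$, so $\mu(A)\ge2/3$.

For $i\le q$, set $u_i(\omega)=e_{2i-1}\cos\omega+e_{2i}\sin\omega$. Consider the unit vectors
$$v_i(\omega)=\sqrt{1-a^2}\,e_d+a\,u_i(\omega),\qquad w=\sqrt{1-a^2}\,e_d+\frac a{\sqrt q}\sum_{i\le q}u_i(\omega_i).$$
All their classifiers agree with $g$ on $A$, because $a\sqrt{1-x_d^2}<\sqrt{1-a^2}\,|x_d|$ there. Thus
$$\phi_{i,\nu}=\mathbb E_\omega[\cos(\nu\omega)\,h_{v_i(\omega)}]$$
vanishes on $A$ and takes values in $[-1,1]$. By (1), $\langle\phi_{i,\nu},h_w\rangle=\lambda_\nu\cos(\nu\omega_i)$.

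Let $\mathcal D_0$ be specified by $g$. Every $h_w$ above has error at most $1/6<\tau-\alpha$ on it. Let $\mathcal D^\pm_{i,\nu}$ be specified by
$$\frac{1-2\tau-2\alpha}{\mu(A)}\,g\pm\phi_{i,\nu}.$$
These functions take values in $[-1,1]$, since the two terms have disjoint supports. Every classifier has average error at least $\tau+\alpha$ over such a pair, whereas
$$\mathrm{err}_{\mathcal D^\pm_{i,\nu}}(h_w)=\tau+\alpha\mp\tfrac12\lambda_\nu\cos(\nu\omega_i).\tag{3}$$

Use the frequencies $\nu=1,5,\dots,5^{\ell-1}$. For either sign $b$, the set where $b\cos(\nu\omega)\ge1/2$ consists of intervals of length $2\pi/(3\nu)$, repeating with period $2\pi/\nu$. Each contains a complete interval of either sign at frequency $5\nu$. So any prescribed signs $b_{i,\nu}$ admit angles $\omega_i$ with $b_{i,\nu}\cos(\nu\omega_i)\ge1/2$ for all $i,\nu$. By (3), we obtain $q\ell$ opposing pairs, provided every frequency used has $\lambda_\nu>8\alpha$.

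By Claim 4.5, this condition always holds at $\nu=1$. With $q=\lfloor(d-1)/2\rfloor$, it holds for odd $\nu\le c\log_d(1/\alpha)$, giving $\Omega(d\log(2+\log_d(1/\alpha)))$ pairs. With $q=1$, it holds for odd $\nu\le c\alpha^{-3/8}$, since $a\ge\alpha^{1/4}$. This gives $\Omega(\log(1/\alpha))$ pairs. Take the larger construction and apply Lemma 3.2. ∎

## 5 Relationship between Domain Shattering Dimension and Metric Entropy

By Remark 4.2, the saving for linear classifiers disappears when all domains are allowed. We now ask whether that happens for every class. Let $\mathcal G_{\rm all}$ be the family of all domains, and abbreviate $G(\mathcal H,\alpha)=\mathrm{Gdim}(\mathcal H,\mathcal G_{\rm all},\tau,\alpha)$. We interpret $\log(1/0)$ as $\infty$.

**Theorem 5.1.** *Let $\mathcal H$ have finite VC dimension $d\ge2$, let $\alpha\in[0,1/64]$, and suppose $E=\mathrm{Ent}(\mathcal H,\alpha/4)$ is finite. Then*
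$$c\,(d+E/d)\le G(\mathcal H,\alpha)\le CE.$$
*If $\mathcal H$ is infinite, then also $G(\mathcal H,\alpha)\ge c\,(d+\log(1/\alpha))$. Both lower bounds are witnessed by opposing pairs.*

**Theorem 5.2.** *For every sufficiently large integer $d$ and every integer $1\le L\le2^d$, there is a class $\mathcal H$ of $2^{dL}$ hypotheses, with VC dimension $\Theta(d)$, that has the following property. For every $\alpha\in[0,1/64]$, writing $\Lambda=\min\{L,\log(1/\alpha)\}$,*
$$\mathrm{Ent}(\mathcal H,\alpha/4)=\Theta(d\Lambda),\qquad G(\mathcal H,\alpha)=\Theta(d+\Lambda).$$

Taking $L=d$ and $\alpha\le2^{-d}$ gives $G=\Theta(\sqrt E)$. For $\alpha>0$, Lemmas 3.1 and 3.2 turn both theorems into bounds on domain sample complexity.

### 5.1 Proof of Theorem 5.1

We first convert affine functions of a hypothesis into domains.

**Lemma 5.3.** *Suppose hypotheses $h_b\in\mathcal H$, for $b\in\{\pm1\}^k$, all give label $y_0$ to some point $x_0$. Suppose there are finitely supported affine functions $f_i(h)=c_i+\sum_xw_{i,x}h(x)$ with $f_i(h_b)=b_i$ and $\sum_x|w_{i,x}|\le W$. If $\alpha<1/(32W)$, then there are $k$ opposing pairs.*

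*Proof.* Fix $i$, and put $W_i=\sum_x|w_{i,x}|\in[1,W]$ and $\kappa=1/(32W)$. Let $\mathcal E^+$ give mass $|w_{i,x}|/W_i$ to $(x,\operatorname{sign}w_{i,x})$, and obtain $\mathcal E^-$ by reversing its labels. Their errors are $m_\pm\mp f_i(h)/(2W_i)$, for constants $m_\pm\in[0,1]$ with $m_++m_-=1$.

Let $\mathcal N_q$ be supported on $x_0$, with label $-y_0$ having probability $q$. Define
$$\mathcal D_i^\pm=\tfrac18\mathcal E^\pm+\tfrac78\mathcal N_{q_\pm},\qquad\tfrac78q_\pm=\tau+\kappa-\tfrac18m_\pm.$$
Since $q_\pm\in[0,1/2]$, the two errors of any classifier sum to at least $2\tau+2\kappa$. The error of $h_b$ on $\mathcal D_i^{b_i}$ is $\tau+\kappa-1/(16W_i)\le\tau-\kappa$. Take $\mathcal D_0=\mathcal N_0$. ∎

*Proof of Theorem 5.1.* Suppose $k$ domains are shattered. By the Gilbert–Varshamov bound, there are at least $e^{k/8}$ patterns at pairwise Hamming distance at least $k/4$. Their witnesses disagree with probability greater than $\alpha/4$ under the average input marginal. Hence $k=O(E)$.

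For the lower bound, take $d$ shattered points. Use one as $x_0$, and evaluation at the others as the functions $f_i$. Lemma 5.3 gives $d-1$ opposing pairs.

Next let $\mathcal H'\subseteq\mathcal H$ be finite, and let $S$ be a minimal finite set on which its members are all distinct. Sauer's lemma gives $|\mathcal H'|\le(|S|+1)^d$. By minimality, for each $x\in S$ there are two members that differ at $x$ and nowhere else in $S$.

Suppose $s=2^{k+1}\le|S|$, and restrict $\mathcal H'$ to $s$ points of $S$. The resulting set $F\subseteq\{\pm1\}^s$ contains a cube edge in every direction, so it affinely spans $\mathbb R^s$. Choose a simplex of maximum volume with vertices in $F$. Each barycentric coordinate has absolute value at most 1 on $F$, since otherwise exchanging a vertex would increase the volume. Comparing the endpoints of the cube edges shows that each of its linear coefficients also has absolute value at most 1.

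Choose $2^k$ vertices that agree in the first coordinate. Index them by $b\in\{\pm1\}^k$, and call their barycentric coordinates $\chi_b$. The functions $f_i=\sum_bb_i\chi_b$ satisfy Lemma 5.3 with $W=2^{2k+1}$, provided $\alpha<2^{-2k-6}$. We therefore get at least
$$\min\{\log|\mathcal H'|/d,\ \tfrac12\log(1/\alpha)\}-O(1)$$
opposing pairs.

Take $|\mathcal H'|=2^E$ and use $E=O(d\log(1/\alpha))$. If $\mathcal H$ is infinite, take $\mathcal H'$ arbitrarily large. In both cases the bound $d-1$ absorbs the additive constant. ∎

### 5.2 Proof of Theorem 5.2

We identify a hypothesis on $m$ inputs with a point of $\{\pm1\}^m$. Having error above a threshold on a domain is then membership in a halfspace. A set of points *shatters* $k$ halfspaces if it realizes all $2^k$ membership patterns.

**The construction.** Set $p=1/32$ and $m=d\cdot32^{2L}$. A *restriction* is a string $\rho\in\{-1,1,*\}^m$. To draw a child of $\rho$, independently retain each star with probability $p$, and otherwise replace it by a uniform sign.

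Starting from $\rho$, grow a tree of depth $\ell$ in which each internal node has $2^d$ independent children. Fill the remaining stars of each leaf with independent uniform signs. Call the resulting set $\mathcal T(\rho,\ell)$. Our class is $\mathcal H=\mathcal T(*^m,L)$.

The main step shows that a single random restriction almost always destroys shattering. For a set $F$ of assignments to the stars of $\rho$, write $\rho\circ F$ for the corresponding completions.

**Lemma 5.4.** *Let $\rho$ be a random child of the all-star restriction on any finite set of coordinates, and let $S$ be its star set. Let $F\subseteq\{\pm1\}^S$ be a random nonempty set whose law, given $\rho$, is invariant under coordinate sign flips. For any fixed $t\ge1$ halfspaces,*
$$\Pr[\rho\circ F\text{ shatters them and }\mathrm{VCdim}(F)\le ct]\le Ce^{-ct}.$$

*Proof.* Write the halfspaces as $(Az)_i>\theta_i$, adjusting $\theta$ so that no cube vertex lies on a boundary. Let $A_S$ and $A_{\bar S}$ be the column submatrices, and set
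$$x=\rho_{\bar S},\qquad y=A_{\bar S}x-\theta,\qquad\Sigma=AA^\top,\qquad\Sigma_S=A_SA_S^\top.$$
Under shattering, $y+A_SF$ meets every open orthant. Hence
$$\max_{f\in F}\langle u,y+A_Sf\rangle>0\quad\text{for every }u\ne0.\tag{4}$$
Applying (4) to $u$ and $-u$ shows that $A_S^\top u\ne0$. We may thus assume that $\Sigma$ is invertible and consider only outcomes where $\Sigma_S$ is invertible. Put $B=\Sigma_S^{-1/2}A_{\bar S}$ and $R=\|\Sigma_S^{-1/2}y\|$.

*Step 1: the fixed coordinates dominate in many directions.* If $A_j$ denotes column $j$, then $\det(\sum_jr_jA_jA_j^\top)$ is affine in each $r_j$ separately. Independence gives
$$\mathbb E\det(\Sigma+\Sigma_S/p)=2^t\det\Sigma.$$
In terms of the eigenvalues $\lambda_1,\dots,\lambda_t$ of $BB^\top$,
$$\frac{\det(\Sigma+\Sigma_S/p)}{\det\Sigma}=\prod_{i=1}^t\Big(1+\frac{32}{1+\lambda_i}\Big).$$
If more than $t/2$ eigenvalues are below 1, this exceeds $4^t$. By Markov's inequality, that has probability at most $2^{-t}$.

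*Step 2: $R$ is large.* Fix $S$ for which $B$ has $s\ge t/2$ singular values at least 1, with orthonormal right singular vectors $v_1,\dots,v_s$. Projecting onto the corresponding left singular vectors gives constants $\theta_i'$ such that
$$R\ge\psi(x):=\Big(\sum_{i\le s}(\langle v_i,x\rangle-\theta'_i)^2\Big)^{1/2}.$$
Given $S$, the vector $x$ is uniform. The function $\psi$ is convex and 1-Lipschitz, and $\mathbb E\psi^2\ge t/2$. Talagrand's inequality gives $\mathbb E(\psi-\operatorname{med}\psi)^2\le64$, so $\operatorname{med}\psi\ge\sqrt{t/2}-8$. A second application gives $\Pr[R\le\sqrt t/2\mid S]\le Ce^{-ct}$.

*Step 3: $F$ is unlikely to cover the distance.* Fix $\rho$ with $R>\sqrt t/2$, and take $u=-\Sigma_S^{-1}y$. The vector $a=A_S^\top u/R$ has unit length, and (4) requires $\max_{f\in F}\langle a,f\rangle>R$.

Multiplying $F$ by an independent uniform sign vector $\xi$ preserves its law and its VC dimension. Fix $F$ of VC dimension at most $ct$, with $c$ small. The Dudley–Haussler bound gives $\mathbb E_\xi\max_f\sum_ja_j\xi_jf_j\le\sqrt t/4$. Changing $\xi_j$ changes this maximum by at most $2|a_j|$. By bounded differences, it exceeds $\sqrt t/2$ with probability at most $e^{-t/32}$.

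Adding the three bounds, and decreasing $c$ if necessary, proves the lemma. ∎

We must eventually take a union bound over all tuples of halfspaces. The next lemma, a restarting argument in the style of Khasminskii's lemma, supplies a strong enough tail.

**Lemma 5.5.** *Let $g$ be a function on $\{\pm1\}^m$. Suppose $M\ge1$ and $\mathbb E|g(\mathcal T(\rho,\ell))|\le M$ for all $\rho$ and all $\ell\le L$. Then, for all such $\rho,\ell$ and every integer $j\ge1$,*
$$\Pr[|g(\mathcal T(\rho,\ell))|>3jLM]\le2^{-j}.$$

*Proof.* Reveal the leaves from left to right, each together with its ancestors. After any leaf, group the later leaves by their deepest common ancestor with it. There are at most $L$ groups. Given the history, each group is distributed as part of a fresh tree rooted at that ancestor. The conditional expected number of values of $g$ on later leaves is therefore at most $LM$.

Put $r=\lceil2LM\rceil\le3LM$. Whenever the number of values seen first reaches $1+ir$, the conditional probability of seeing $r$ more is at most $1/2$. Thus the count reaches $1+jr$ with probability at most $2^{-j}$. ∎

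**Lemma 5.6.** *Any fixed $k\ge Cd$ halfspaces are shattered by $\mathcal H$ with probability at most $2^{-2^{ck}}$.*

*Proof.* We first bound the VC dimension of a subtree. Let $g$ be the projection onto $v$ fixed coordinates. A child with $s$ stars among them contributes at most $2^s$ patterns. So Lemma 5.5 applies with $M=2^d(1+p)^v$.

For $v\ge Cd$, we have $3LM\le2^{v/4}$. Take $j=\lceil2^{v/2}\rceil$ and use $\log m\le11\cdot2^d$. For all $\rho$ and $\ell\le L$, a union bound gives
$$\Pr[\mathrm{VCdim}(\mathcal T(\rho,\ell))\ge v]\le m^v2^{-2^{v/2}}\le2^{-v}.\tag{5}$$

Now let $g$ record membership in the $k$ halfspaces. Consider the subtree below one child of an arbitrary restriction. Apply Lemma 5.4 on the stars of that restriction, together with (5). There are absolute constants $C_1$ and $\zeta<1$ such that this subtree shatters any given $t\ge C_1d$ of the halfspaces with probability at most $\zeta^t$. For every $t\ge0$, the probability is thus at most $\zeta^{t-C_1d}$.

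By Pajor's lemma, the number of patterns is at most the number of shattered subsets. Summing over the children gives
$$\mathbb E|g(\mathcal T(\rho,\ell))|\le2^d\sum_{t=0}^k\binom kt\zeta^{t-C_1d}=2^d\zeta^{-C_1d}(1+\zeta)^k=:M.$$
This also holds for $\ell=0$, where there is only one pattern. Since $1+\zeta<2$ and $L\le2^d$, we have $3LM\le2^{(1-2c)k}$ for $k\ge Cd$. Apply Lemma 5.5 with $j=\lceil2^{ck}\rceil$. ∎

*Proof of Theorem 5.2.* We show that each of the following three properties holds with probability at least $0.9$.

*Large entropy.* For each $1\le\ell\le L$, select the leftmost leaf below every node of depth $\ell$. Two selected leaves differ in each coordinate independently, with probability at least $p^{\ell-1}/2=16p^\ell$. By the Chernoff bound, their relative distance is at most $p^\ell$ with probability at most $\exp(-2mp^\ell)\le\exp(-2d\cdot32^L)$.

A union bound over at most $L4^{dL}$ pairs gives $\mathrm{Ent}(\mathcal H,32^{-\ell})\ge d\ell$ for every $1\le\ell\le L$. In particular, all $2^{dL}$ leaves are distinct.

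*Small dimension at margin zero.* There are $2^{O(m^2)}$ distinct halfspaces on the cube, and $m^2=d^22^{20L}$. Take $k=C(d+L)$ with $C$ a sufficiently large integer. Lemma 5.6 and a union bound over $2^{O(km^2)}$ tuples show that no $k$ halfspaces are shattered. Thus $G(\mathcal H,\alpha)\le G(\mathcal H,0)=O(d+L)$.

*Small dimension at every positive margin.* Suppose $k$ domains are shattered at margin at least $2^{-i}$, where $i\ge1$ is an integer. As in [DHS25, Theorem 5.2], replace each domain by $s=O(k4^i)$ examples. Hoeffding's inequality lets us choose them so that the errors of all $2^k$ witnesses change by less than $2^{-i-1}$.

Thresholding the numbers of mistakes gives $k$ shattered halfspaces. There are at most $((2m)^s(s+2))^k$ tuples of this kind, a number whose logarithm is $O(k^24^i2^d)$. For $k=C(d+i)$, Lemma 5.6 bounds the probability that any of them is shattered by $2^{-i}/10$. Summing over $i$ gives $G(\mathcal H,\alpha)=O(d+\log(1/\alpha))$ simultaneously for all positive margins.

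Fix a class that has these three properties and, by (5), VC dimension $O(d)$. The entropy bound at $\ell=1$ and Haussler's theorem show that its VC dimension is also $\Omega(d)$. Taking $\ell=\min\{L,\lfloor\log(4/\alpha)/5\rfloor\}$ gives $\mathrm{Ent}(\mathcal H,\alpha/4)=\Omega(d\Lambda)$. Haussler's theorem and $|\mathcal H|=2^{dL}$ give the matching upper bound. Finally, Theorem 5.1 gives $G(\mathcal H,\alpha)=\Omega(d+\Lambda)$. ∎

## 6 Discussion and Limitations

Metric entropy measures how many hypotheses can be told apart. The domain shattering dimension measures how many domains can constrain a hypothesis independently. With unrestricted domains, the first determines the second only up to a quadratic gap, and that gap is attained.

**The fraction of failed domains.** Our sample complexity bounds match up to constants for fixed $\gamma$. In general they differ by at most a factor of order $\log(1/\gamma)$.

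**Ranges of the margin.** Theorem 4.4 assumes $\alpha=O(d^{-2})$, and we do not determine the optimal bound for larger margins. The entropy in Theorem 5.2 stops growing below $\alpha=2^{-2^d}$. We do not know whether one class of VC dimension $O(d)$ can have entropy $\Omega(d\log(1/\alpha))$ and unrestricted domain shattering dimension $O(d+\log(1/\alpha))$ for all small $\alpha$.

**Other resources.** The savings concern the number of domains. Our analysis still uses order $(d+\log(n/\delta))/\alpha^2$ examples per domain, and it does not make min-max ERM computationally efficient.
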